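\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lag}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}

\title{Risk-Averse Optimal Control with Controlled Diffusion at a Mesh-Independent Sampling Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study continuous-time risk-averse control problems in which the control acts on the diffusion. The risk measure is any finite, law-invariant, coherent risk measure on $L^1$. The coefficients are smooth in the state and the control, and the noise may be degenerate. Controls consist of an open-loop input and feedback parameters, with values in compact convex sets. We give a stochastic descent-ascent method that computes no conditional expectation and whose number of simulated paths does not depend on the time mesh. For every $\delta>0$, it solves problems with affine dynamics and convex costs to expected accuracy $\varepsilon$ with $O(\varepsilon^{-2-\delta})$ paths. For non-convex problems whose diffusion is affine in the input, it reaches a near-critical control with $O(\varepsilon^{-6-\delta})$ paths. For general diffusions, a polynomial bound holds for a smoothed objective. The main tool is an unbiased gradient estimator that follows the cost along a random circle of noise paths. We also prove that methods using only sampled cost functions cannot match the convex rate when the data are rough in time, and that law invariance cannot be dropped.
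\end{abstract}

\begin{keyword}
Risk-averse control \sep Controlled diffusion \sep Coherent risk measures \sep Gradient descent-ascent \sep Sample complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

In many systems, acting creates risk. The error of an actuator grows with the commanded effort, and the volatility of a portfolio grows with the position. Such systems are modeled by stochastic differential equations with the control in the diffusion. They are natural candidates for risk-averse control, where a coherent risk measure such as the Conditional Value at Risk (CV@R) replaces the expected cost \cite{SDR}.

Optimality conditions for these problems are known \cite{BB}, and the CV@R can be treated through Hamilton-Jacobi-Bellman equations in low dimension \cite{MY}. Sample average approximation applies once the control has been restricted to a finite-dimensional space \cite{LBP}. Recent work on risk-averse control in function spaces concerns control-affine ensembles \cite{SS} and partial differential equations with random data \cite{BGSV}. For stochastic differential equations and general coherent risk measures, Velho, Auriol and Bonalli \cite{VAB} proposed a gradient descent-ascent method based on exact expectations. They require an uncontrolled diffusion. Removing this restriction is the first problem raised in their conclusion, where they identify the cost of conditional expectations as the obstacle.

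One can avoid conditional expectations by differentiating an Euler scheme path by path. The resulting gradient contains white noise, however, and its variance is proportional to the number of time steps. Even for risk-neutral costs, the analysis of such a method in \cite{ABCS} requires more iterations as the mesh is refined. Integration by parts removes the white noise when the criterion is smooth or the diffusion is non-degenerate \cite{GM}. Neither can be assumed here. Risk measures have kinks, and a risk-averse controller may well choose to switch the noise off. Smoothing a kink over a width $\gamma$, as kernel estimators do \cite{LH}, produces a variance of order $1/\gamma$.

In this paper we show that, for law-invariant risk measures and smooth coefficients, this loss can be made smaller than any power of $1/\gamma$. We construct an unbiased estimator of the smoothed gradient whose second moment and number of simulated paths are both $O(\gamma^{-\delta})$, for every $\delta>0$. The bounds are uniform in the mesh and need no ellipticity or density assumption. We then build a descent-ascent method on this estimator and obtain guarantees for the continuous-time problem. It uses $O(\varepsilon^{-2-\delta})$ paths for affine dynamics with convex costs, and $O(\varepsilon^{-6-\delta})$ paths for non-convex problems with an input-affine diffusion. Up to $\delta$, these are the exponents obtained in \cite{NJLS,RLLY} for min-max problems in which bounded variance is \emph{assumed}. For diffusions that are non-linear in the input, we obtain a polynomial bound for the smoothed objective.

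The estimator draws on several earlier ideas. Rice's formula expresses level-set integrals through crossings \cite{AW}. Kane \cite{Kane} used rotations of Gaussian vectors to bound the Gaussian surface area of polynomial level sets. Bounding the level sets of a smooth function by piecewise polynomial approximation is Yomdin's method \cite{YC}. Crossings along rays are used for chance constraints in \cite{vAH}. Our contribution is to turn these ideas into a sampling scheme whose variance is controlled in infinite dimension and without non-degeneracy. The optimization part combines the representations of \cite{Kus,RU} with stochastic approximation \cite{NJLS} and proximal restarts \cite{RLLY}. For the CV@R of losses with bounded gradients, see also \cite{LCDS}.

Section~\ref{sec:prelim} recalls what we need about risk measures, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:algo} presents the algorithm and the estimator. Convergence is proved in Section~\ref{sec:conv}, and Section~\ref{sec:lower} gives two lower bounds. Moment estimates are collected in the appendix.

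\section{Notations and Preliminary Results}\label{sec:prelim}

The time horizon is $[0,1]$, and $W$ is a $d$-dimensional Wiener process. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_{L^r}$ for norms of random variables. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$.

Throughout, $\rho:L^1(\Omega)\to\R$ is \emph{coherent}, that is, convex, monotone, translation equivariant and positively homogeneous. Such a map is Lipschitz continuous on $L^1$ \cite[Chapter 6]{SDR}, and we call its Lipschitz constant $\kappa$. Except in Proposition~\ref{prop:lower2}, $\rho$ is also \emph{law-invariant}: $\rho(Z)$ depends only on the law of $Z$.

For $z\in\R^K$, let $\rho_K(z)$ be the risk of a variable taking each value $z_i$ with probability $1/K$. Define the compact convex set
\[
\mathcal S=\Big\{\zeta\in\R^K:\ \zeta_1\le\dots\le\zeta_K,\ \ \tfrac1K\,\zeta\cdot z\le\rho_K(z)\ \text{ for all }z\in\R^K\Big\}.
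\]
Its elements have mean $1$ and satisfy $0\le\zeta_i\le\kappa$. For $\textrm{CV@R}_\alpha$, it consists of the non-decreasing vectors of mean $1$ with entries in $[0,1/\alpha]$. Since $\rho_K$ is sublinear and symmetric, duality and the rearrangement inequality give the following finite form of Kusuoka's representation \cite{Kus}:
\begin{equation}\label{eq:kusuoka}
\rho_K(z)=\max_{\zeta\in\mathcal S}\tfrac1K\,\zeta\cdot z\qquad\text{if }z_1\le\dots\le z_K .
\end{equation}

We measure monotone vectors in a Haar norm, a device also used for range queries in \cite{XWG}. Let $K\ge2$ be a power of two, and set
\[
\|x\|_*^2=\bar x^2+\sum_I(\bar x_{I^+}-\bar x_{I^-})^2 .
\]
Here bars denote averages, $I$ runs over the dyadic intervals of $\{1,\dots,K\}$ with at least two elements, and $I^\pm$ are the halves of $I$.

\begin{lemma}\label{lem:haar}
Every $x\in\R^K$ satisfies $\max_i x_i^2\le(1+\log_2K)\|x\|_*^2$. If $x$ is non-decreasing, then $\|x\|_*^2\le(1+4\log_2K)\max_ix_i^2$.
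\end{lemma}
\begin{proof}
For the first bound, apply Cauchy-Schwarz to $x_i=\bar x+\frac12\sum_{I\ni i}\pm(\bar x_{I^+}-\bar x_{I^-})$. For the second, the differences at any one scale are non-negative and sum to at most $x_K-x_1$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamics and settings}

Let $V$ and $\Lambda$ be compact convex subsets of Euclidean spaces. A control is a function $u(t)=(v(t),\lambda)$, where $v:[0,1]\to V$ is measurable and $\lambda\in\Lambda$ is constant. The set $\U$ of controls is closed, bounded and convex in $L^2(0,1)$. With a deterministic initial state, consider
\begin{align*}
dX(t)&=b(t,X(t),u(t))\,dt+\sum_{l=1}^d\sigma^l(t,X(t),u(t))\,dW^l_t,\\
J(u)&=\int_0^1f(t,X(t),u(t))\,dt+g(X(1)).
\end{align*}
We assume the following, uniformly in $t\in[0,1]$ and $u\in V\times\Lambda$.
\begin{enumerate}
\item The maps $b,\sigma,f,g$ are $C^\infty$ in $(x,u)$. They and their derivatives grow at most polynomially in $x$. The derivatives $\partial_xb$ and $\partial_x\sigma$ are bounded.
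\item For some $\beta\in(0,1/2]$, the maps $b,\sigma,f$ are $\beta$-H\"older in $t$, with a constant growing at most polynomially in $x$.
\end{enumerate}
Feedback laws $v(t)+K_\lambda(x)$, as in \cite{VAB}, are handled by substituting them into the coefficients. Time-varying gains can be included in $v$. We distinguish three nested settings.
\begin{itemize}
\item \textbf{Setting I.} No further assumption is made.
\item \textbf{Setting II.} The diffusion is affine in $v$. The drift and the costs are arbitrary, and the diffusion may be non-linear in $(x,\lambda)$.
\item \textbf{Setting III.} The maps $b,\sigma$ are affine in $(x,u)$, and $f,g$ are convex in $(x,u)$.
\end{itemize}

\subsection{Optimization problem and optimality conditions}

The problem is to minimize $\Phi(u)=\rho(J(u))$ over $\U$. Let $\xi$ be uniform on $[-1/2,1/2]$ and independent of the noise. For $\gamma\in(0,1]$, set
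\[
\Phi_\gamma(u)=\rho(J(u)+\gamma\xi),\qquad\text{so that}\quad|\Phi_\gamma-\Phi|\le\gamma/2 .
\]
Let $L_0\ge1$ be the constant of Lemma~\ref{lem:model} below, which depends only on the data and $\kappa$. We define a target function $F$ and a number $L$ by
\[
(F,L)=\begin{cases}(\Phi_\gamma,\ L_0/\gamma)&\text{in Setting I},\\ (\Phi,\ L_0)&\text{in Setting II},\\ (\Phi,\ 0)&\text{in Setting III}.\end{cases}
\]
In Settings II and III, our guarantees therefore concern the original objective.

\begin{proposition}\label{prop:weak}
The function $F$ is bounded and Lipschitz on $\U$, and $F+\frac L2\|\cdot\|^2$ is convex.
\end{proposition}

The proof is given in Section~\ref{sec:conv}. In particular, $F$ has directional derivatives. A control $\hat u$ is \emph{$\varepsilon$-critical} if
\[
F'(\hat u;u-\hat u)\ge-\varepsilon\|u-\hat u\|\qquad\text{for all }u\in\U .
\]
Every local minimizer is $0$-critical. For $c\in\U$, put $F_c=F+L\|\cdot-c\|^2$. When $L>0$, this function is $L$-strongly convex. Let $\hat c$ be its minimizer on $\U$, and set
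\[
r(c)=2L\|c-\hat c\| .
\]
The optimality of $\hat c$ shows that $\hat c$ is $r(c)$-critical, and it lies within $r(c)/2$ of $c$. The residual $r$ is the usual measure of near-criticality for non-smooth weakly convex functions \cite{DD}.

\subsection{The modified problem}

Let $h=1/M$ and $t_j=jh$, and let $\U_M\subset\U$ consist of the controls that are constant on each cell $[t_j,t_{j+1})$. For $u\in\U_M$ and a standard Gaussian vector $w=(w_j^l)\in\R^{Md}$, the Euler scheme is
\begin{equation}\label{eq:euler}
\begin{gathered}
X_{j+1}=T_j(X_j),\quad T_j(x)=x+h\,b(t_j,x,u_j)+\sqrt h\sum_l\sigma^l(t_j,x,u_j)w_j^l,\\
J_M(u,w)=h\sum_{j<M}f(t_j,X_j,u_j)+g(X_M).
\end{gathered}
\end{equation}
One run of \eqref{eq:euler}, possibly followed by the backward sweep \eqref{eq:adjoint}, counts as one \emph{path}. It takes $O(M)$ evaluations of the coefficients and of their derivatives up to order two.

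Fix an integer $k\ge2$, an accuracy $\tau\in(0,1/2]$ and a width $\gamma\in[\tau,1]$. Let $R=\tau^{-1/k}$, let $K$ be the least power of two with $K\ge\tau^{-2}$, and take \emph{any} $M\ge\tau^{-1/\beta}$. From now on, $C$ denotes constants that depend only on the data, $\kappa$, $k$ and the order of the moment considered. They never depend on $M,\tau,\gamma$ or the control.

Let $\mathcal Q$ be the set of non-decreasing vectors in $[-R,R]^K$. For $q\in\mathcal Q$ and $\zeta\in\mathcal S$, put $\zeta_0=0$ and
\[
\nu_i=\zeta_i-\zeta_{i-1}\ge0,\qquad \alpha_i=1-\frac{i-1}K,\qquad \ell_i(z,q)=\alpha_iq_i+(z-q_i)^+ .
\]
The modified problem is
\begin{equation}\label{eq:minmax}
\min_{u\in\U_M,\;q\in\mathcal Q}\ \max_{\zeta\in\mathcal S}\ \Lag(u,q,\zeta),\qquad
\Lag(u,q,\zeta)=\sum_{i=1}^K\nu_i\,\E\,\ell_i\big(J_M(u,w)+\gamma\xi,\,q\big).
\end{equation}
Here the dual variable weights the quantiles of the cost, whereas in \cite{VAB} it weights scenarios. It can therefore be kept while fresh noise is drawn at each iteration.

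\section{Ascent-Descent Algorithm}\label{sec:algo}

\subsection{Update rule}

For $y\in\R$, let $\psi_y(z)=\mathbb P(z+\gamma\xi>y)$. Its derivative is $\psi_y'(z)=\gamma^{-1}\mathbf 1_{\{|z-y|<\gamma/2\}}$. Let $\nabla J_M$ be the gradient of $J_M$ in $u$, for the $L^2(0,1)$ scalar product on step functions. In Section~\ref{sec:grad} we construct an unbiased estimator $G(u,y)$ of $\E[\psi_y(J_M)\nabla J_M]$.

At a point $(u,q,\zeta)$, draw $Z=J_M(u,w)+\gamma\xi$. Independently, draw an index $\iota$ with $\mathbb P(\iota=i)=\nu_i/\zeta_K$. With the convention $\ell_{K+1}=0$, set
\begin{equation}\label{eq:grads}
g^u=\zeta_K\,G(u,q_\iota),\quad g^q_i=\nu_i\big(\alpha_i-\mathbf 1_{\{Z>q_i\}}\big),\quad g^\zeta_i=\ell_i(Z,q)-\ell_{i+1}(Z,q).
\end{equation}
A \emph{run with center $c\in\U_M$} starts at any feasible point. It performs $N$ updates with independent samples:
\begin{equation}\label{eq:update}
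\begin{split}
u&\leftarrow\mathcal P_{\U_M}\big(u-\eta\,(g^u+2L(u-c))\big),\\
q&\leftarrow\operatorname*{arg\,min}_{q'\in\mathcal Q}\ \eta\,g^q\cdot q'+\tfrac12\|q'-q\|_*^2,\\
\zeta&\leftarrow\operatorname*{arg\,max}_{\zeta'\in\mathcal S}\ \eta\,g^\zeta\cdot\zeta'-\tfrac12\|\zeta'-\zeta\|_*^2 .
\end{split}
\end{equation}
Here $\mathcal P$ is the $L^2$ projection, and
\[
N=\big\lceil(1+L)^2\tau^{-2-12/k}\big\rceil,\qquad \eta=\frac1{(1+L)\sqrt N}.
\]
The run returns the average of the $N$ controls at which gradients were sampled.

In Setting III the algorithm is a single run. In Settings I and II it starts from any $c_0\in\U_M$ and lets $c_{s+1}$ be the output of a run with center $c_s$. It returns $c_s$ for an index $s$ drawn uniformly from $\{0,\dots,\lceil1/\tau\rceil-1\}$.

\subsection{Computation of gradients}\label{sec:grad}

Everything in this subsection holds in Setting I. Fix $u\in\U_M$. For fixed noise, let $p_j$ and $P_j$ be the gradient and Hessian, with respect to $X_j$, of the cost incurred from step $j$ onward. Starting from $p_M=\nabla g(X_M)$ and $P_M=\nabla^2g(X_M)$, they are computed by
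\begin{equation}\label{eq:adjoint}
\begin{split}
p_j&=h\,\partial_xf+(T_j')^\top p_{j+1},\\
P_j&=h\,\partial^2_{x}f+(T_j')^\top P_{j+1}T_j'+\textstyle\sum_i(p_{j+1})_i\,\nabla^2(T_j)_i .
\end{split}
\end{equation}
All coefficients are evaluated at $(t_j,X_j,u_j)$. These are pathwise counterparts of Peng's adjoint processes \cite{Peng}. Define step functions $A$ and $B$ by
\begin{align*}
A_j&=\partial_uf+(\partial_ub)^\top p_{j+1}+\sum_l(\partial_u\sigma^l)^\top P_{j+1}\sigma^l,\\
B_j&=\sum_l(\sigma^l\cdot p_{j+1})\,(\partial_u\sigma^l)^\top p_{j+1},
\end{align*}
and let $\Xi=\max_j\big(\sum_l|(\partial_u\sigma^l)^\top p_{j+1}|^2\big)^{1/2}$. For independent standard Gaussian vectors $w,w'$, put
\[
w_\theta=w\cos\theta+w'\sin\theta,\qquad \varphi(\theta)=J_M(u,w_\theta),\qquad\theta\in[0,2\pi].
\]

\begin{lemma}\label{lem:moments}
The variables $J_M$, $\|A\|$, $\Xi$, $|X_j|$, $|p_j|$, $|P_j|$ and $\sup_\theta|\varphi^{(i)}(\theta)|$, for $i\le k+1$, have moments of every order bounded uniformly in $M$, $j$ and $u$.
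\end{lemma}

The proof is in \ref{app}.

\begin{proposition}\label{prop:ibp}
We have $\E[\psi_y(J_M)\nabla J_M]=\E[\psi_y(J_M)A+\psi_y'(J_M)B]$, and $\|B\|\le\Xi\,|\nabla_wJ_M|$.
\end{proposition}
\begin{proof}
The chain rule gives
\begin{gather}
(\nabla J_M)_j=\partial_uf+(\partial_ub)^\top p_{j+1}+h^{-1/2}\sum_l(\partial_u\sigma^l)^\top p_{j+1}\,w_j^l,\notag\\
\partial_{w_j^l}J_M=\sqrt h\,\sigma^l\cdot p_{j+1},\qquad \partial_{w_j^l}\,p_{j+1}=\sqrt h\,P_{j+1}\sigma^l,\qquad\partial_{w_j^l}X_j=0.\label{eq:dw}
\end{gather}
Apply the Gaussian identity $\E[w_j^lY]=\E[\partial_{w_j^l}Y]$ to the last term of $\nabla J_M$. For fixed $M$, all functions involved have polynomial growth in $w$. The two corners of $\psi_y$ are handled by smooth approximation and dominated convergence. This proves the identity. The bound follows from Cauchy-Schwarz, since $|\nabla_wJ_M|^2=h\sum_{j,l}(\sigma^l\cdot p_{j+1})^2$.
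\end{proof}

Sampling either side of this identity directly is inefficient. For $dX=v\,dW$, $X(0)=0$, $J=X(1)$, $v\equiv1$ and $y=0$, the second moments are of order $M$ on the left and $1/\gamma$ on the right.

The bound on $B$ suggests a remedy. On average, $|\nabla_wJ_M|$ is proportional to the speed $|\varphi'|$ at which the cost varies along the circle. The integral of $\psi_y'(\varphi)|\varphi'|$ counts passages of $\varphi$ through a band, and each passage contributes at most one, however thin the band is. We locate these passages with an interpolant.

\begin{enumerate}
\item Draw $w,w'$ and split $[0,2\pi]$ into $D=\lceil\gamma^{-2/k}\rceil$ equal arcs. On each arc, let $\hat\varphi$ be the polynomial of degree at most $k$ that interpolates $\varphi$ at $k+1$ equally spaced nodes, endpoints included.
\item Draw $\Theta$ with density $\mu/\bar\mu$, where
\[
\mu(\theta)=1+\gamma^{-1}\mathbf 1_{\{|\hat\varphi(\theta)-y|\le\gamma\}}\,|\hat\varphi'(\theta)|,\qquad\bar\mu=\int_0^{2\pi}\mu(\theta)\,d\theta .
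\]
\item Let $I(\theta)=\psi_y'(\varphi(\theta))\,|\varphi'(\theta)|$ and $\tilde B=\sqrt{\pi/2}\,B/|\nabla_wJ_M|$, with $0/0=0$. Return
\begin{equation}\label{eq:estimator}
G(u,y)=\psi_y(\varphi(0))\,A(w)+\frac{\bar\mu}{2\pi}\,\frac{I(\Theta)}{\mu(\Theta)}\,\tilde B(w_\Theta).
\end{equation}
\end{enumerate}
Only two backward sweeps are needed, at $w$ and at $w_\Theta$. The second also gives $\varphi'(\Theta)$, by \eqref{eq:dw}.

\begin{theorem}\label{thm:estimator}
For all $M\ge1$, $u\in\U_M$, $y\in\R$ and $\gamma\in(0,1]$, the estimator \eqref{eq:estimator} uses at most $kD+1\le C\gamma^{-2/k}$ paths, and
\[
\E\,G(u,y)=\E[\psi_y(J_M)\nabla J_M],\qquad \E\|G(u,y)\|^2\le C\gamma^{-6/k}.
\]
\end{theorem}
\begin{proof}
There are $kD$ nodes on the circle, and one more path at $\Theta$. Let $G_2$ denote the second term of \eqref{eq:estimator}.

\emph{Mean.} For fixed $\theta$, the vectors $w_\theta$ and $\partial_\theta w_\theta$ are independent standard Gaussians. Given $w_\theta$, the derivative $\varphi'(\theta)$ is therefore a centered Gaussian with standard deviation $|\nabla_wJ_M(w_\theta)|$. Hence
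\[
\E\big[\,|\varphi'(\theta)|\;\big|\;w_\theta\big]=\sqrt{2/\pi}\;|\nabla_wJ_M(w_\theta)| .
\]
Since $B$ vanishes wherever $\nabla_wJ_M$ does,
\[
\E\,G_2=\frac1{2\pi}\int_0^{2\pi}\E\big[I(\theta)\tilde B(w_\theta)\big]\,d\theta=\E[\psi_y'(J_M)B].
\]
Proposition~\ref{prop:ibp} now gives the mean of $G$.

\emph{Mass of $\mu$.} Each arc splits into at most $k$ intervals on which $\hat\varphi$ is monotone. On each of them, the integral of $\mathbf 1_{\{|\hat\varphi-y|\le\gamma\}}|\hat\varphi'|$ is at most $2\gamma$. For every realization we thus have
\begin{equation}\label{eq:mass}
\bar\mu\le2\pi+2kD\le C\gamma^{-2/k}.
\end{equation}

\emph{Domination.} The error bound for Lagrange interpolation gives, on each arc,
\[
|\varphi-\hat\varphi|+|\varphi'-\hat\varphi'|\le CD^{-k}\sup|\varphi^{(k+1)}|\le C\gamma^2\sup|\varphi^{(k+1)}| .
\]
For fixed $\theta$, let $E_\theta$ be the event that the right-hand side is at most $\gamma/2$ and that $\Xi(w_\theta)\le\gamma^{-1/k}$. Lemma~\ref{lem:moments} and Markov's inequality, with moments of orders $4$ and $4k$, give $\mathbb P(E_\theta^c)\le C\gamma^4$.

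On $E_\theta$ we have $I(\theta)\le\mu(\theta)$. Indeed, if $I(\theta)\neq0$, then $|\varphi(\theta)-y|<\gamma/2$. It follows that $|\hat\varphi(\theta)-y|\le\gamma$ and $I(\theta)\le\gamma^{-1}|\hat\varphi'(\theta)|+1/2$.

\emph{Second moment.} By \eqref{eq:mass} and the bound $\|\tilde B\|\le\sqrt{\pi/2}\,\Xi$,
\[
\E\|G_2\|^2\le C\gamma^{-2/k}\,\E\int_0^{2\pi}\frac{I(\theta)^2}{\mu(\theta)}\,\Xi(w_\theta)^2\,d\theta .
\]
On $E_\theta$ the integrand is at most $\gamma^{-2/k}\mu(\theta)$, whose integral is at most $C\gamma^{-4/k}$. On $E_\theta^c$ we use $\mu\ge1$ and Cauchy-Schwarz. The expected integrand there is at most
\[
\gamma^{-2}\,\big\|\varphi'(\theta)^2\,\Xi(w_\theta)^2\big\|_{L^2}\,\mathbb P(E_\theta^c)^{1/2}\le C .
\]
Thus $\E\|G_2\|^2\le C\gamma^{-6/k}$. The first term of \eqref{eq:estimator} has a bounded second moment by Lemma~\ref{lem:moments}.
\end{proof}

\section{Convergence Results}\label{sec:conv}

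We can now state the main result. The minimum and the residual refer to the continuous-time problem on the whole of $\U$.

\begin{theorem}\label{thm:main}
Let $\rho$ be a finite, law-invariant, coherent risk measure on $L^1$, and let the assumptions of Section~\ref{sec:problem} hold. Fix $\delta>0$ and an integer $k\ge\max(2,28/\delta)$. There is a constant $C$ such that the following holds for every $\varepsilon\in(0,1/2]$ and every mesh with $M\ge\tau^{-1/\beta}$. We write $c$ for the output of the algorithm.
\begin{enumerate}
\item In Setting III, take $\tau=\gamma=\varepsilon$. Then $\E\,\Phi(c)-\min_\U\Phi\le C\varepsilon$, and at most $C\varepsilon^{-2-\delta}$ paths are used.
\item In Setting II, take $\tau=\gamma=\varepsilon^2$. Then the residual of $\Phi$ satisfies $\E\,r(c)^2\le C\varepsilon^2$, and at most $C\varepsilon^{-6-\delta}$ paths are used.
\item In Setting I, take any $\gamma\in(0,1]$ and $\tau=\varepsilon^2\gamma$. Then the residual of $\Phi_\gamma$ satisfies $\E\,r(c)^2\le C\varepsilon^2$, and at most $C\varepsilon^{-6-\delta}\gamma^{-5-\delta}$ paths are used.
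\end{enumerate}
\end{theorem}

The theorem counts paths. Each iteration also involves the three projections in \eqref{eq:update} and one draw from a piecewise polynomial density. These require no simulation, and we take them to be exact.

\subsection{Properties of the modified problem}

We need two estimates on the dynamics, proved in \ref{app}. For $u\in\U$, define a scheme that freezes the time and state arguments on each cell but leaves the control unfrozen:
\[
\hat X_{j+1}=\hat X_j+\int_{t_j}^{t_{j+1}}b(t_j,\hat X_j,u(t))\,dt+\sum_l\int_{t_j}^{t_{j+1}}\sigma^l(t_j,\hat X_j,u(t))\,dW_t^l .
\]
Let $\hat J_M(u)$ be the cost with $f$ frozen in the same way. On $\U_M$, this is the Euler scheme.

\begin{lemma}\label{lem:sde}
(a) For $u,u'\in\U$, we have $\|J(u)-\hat J_M(u)\|_{L^2}\le Ch^\beta$ and $\|J(u)-J(u')\|_{L^2}\le C\|u-u'\|$.

(b) For $u=(v,\lambda)$ and $u'=(v',\lambda')$ in $\U_M$,
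\[
J_M(u')=J_M(u)+\langle\nabla J_M(u),u'-u\rangle+\sqrt h\sum_{j,l}(p_{j+1}\cdot e_j^l)\,w_j^l+\mathcal R,
\]
where $\E|\mathcal R|\le C\|u'-u\|^2$. Here $X_j$ and $p_j$ are those of $u$, and
\[
e_j^l=\sigma^l(t_j,X_j,v_j',\lambda)-\sigma^l(t_j,X_j,v_j,\lambda)-\partial_v\sigma^l(t_j,X_j,v_j,\lambda)(v_j'-v_j).
\]
\end{lemma}

We first check that \eqref{eq:minmax} approximates the original problem.

\begin{lemma}\label{lem:approx}
For $u\in\U_M$, we have $\big|\min_{q\in\mathcal Q}\max_{\zeta\in\mathcal S}\Lag(u,q,\zeta)-\Phi_\gamma(u)\big|\le C\tau$.
\end{lemma}
\begin{proof}
Let $Z=J_M(u,w)+\gamma\xi$. By Lemma~\ref{lem:sde}(a), $|\rho(Z)-\Phi_\gamma(u)|\le C\tau$. Truncating $Z$ to $[-R,R]$ changes both $\rho(Z)$ and $\Lag$ by at most $\kappa R^{-k}\E|Z|^{k+1}\le C\tau$. We may therefore assume that $|Z|\le R$.

Let $Q$ be the right-continuous quantile function of $Z$, and let $z_i$ be its average over $[\frac{i-1}K,\frac iK]$. Since $Q$ is monotone, it is within $2R/K\le2\tau$ of the corresponding step function in $L^1(0,1)$. Hence $|\rho(Z)-\rho_K(z)|\le2\kappa\tau$.

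As in \cite{RU}, we have $\E\,\ell_i(Z,q)\ge\int_{1-\alpha_i}^1Q$ for every $q$. Equality holds for all $i$ at the vector $q_i=Q(1-\alpha_i)$, which lies in $\mathcal Q$. Summation by parts gives
\[
\sum_i\nu_i\int_{1-\alpha_i}^1Q=\tfrac1K\,\zeta\cdot z .
\]
By \eqref{eq:kusuoka}, it follows that $\min_q\max_\zeta\Lag=\rho_K(z)$.
\end{proof}

\begin{lemma}\label{lem:model}
There is $L_0\ge1$, depending only on the data and $\kappa$, such that in each setting
\[
\Lag(u',q',\zeta)\ge\Lag(u,q,\zeta)+\langle\E g^u,u'-u\rangle+\E g^q\cdot(q'-q)-\tfrac L2\|u'-u\|^2
\]
for all feasible points, where $g^u$ and $g^q$ are sampled at $(u,q,\zeta)$. In particular, $\Lag+\frac L2\|u\|^2$ is jointly convex in $(u,q)$.
\end{lemma}
\begin{proof}
The function $\ell_i$ is jointly convex in $(z,q)$. Write its subgradient inequality and integrate over $\xi$. This gives
\[
\Lag(u',q',\zeta)-\Lag(u,q,\zeta)\ge\sum_i\nu_i\,\E\big[\psi_{q_i}(J_M(u))\,(J_M(u')-J_M(u))\big]+\E g^q\cdot(q'-q).
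\]
By Theorem~\ref{thm:estimator}, $\E g^u=\sum_i\nu_i\E[\psi_{q_i}(J_M)\nabla J_M]$. Also $0\le\psi_{q_i}\le1$ and $\sum_i\nu_i\le\kappa$.

In Setting III, $J_M(\cdot,w)$ is convex, and the claim follows with $L=0$. In Setting II we have $e_j^l=0$, and it follows from Lemma~\ref{lem:sde}(b).

In Setting I, $e_j^l$ does not depend on $w_j$. It is bounded by $|v_j'-v_j|^2$ times a polynomial in $|X_j|$. Gaussian integration by parts and \eqref{eq:dw} give
\begin{multline*}
\sqrt h\,\E\big[\psi_y(J_M)(p_{j+1}\cdot e_j^l)w_j^l\big]\\
=h\,\E\big[\psi_y'(J_M)(\sigma^l\cdot p_{j+1})(p_{j+1}\cdot e_j^l)+\psi_y(J_M)\,e_j^l\cdot P_{j+1}\sigma^l\big].
\end{multline*}
By Lemma~\ref{lem:moments}, this is at most $C\gamma^{-1}h|v_j'-v_j|^2$ in absolute value. Summing over $j$ and $l$ gives the claim with $L=L_0/\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Lipschitz continuity, and hence boundedness, follows from Lemma~\ref{lem:sde}(a). Maximization over $\zeta$ and partial minimization over $q$ preserve convexity. So $\min_q\max_\zeta\Lag+\frac L2\|\cdot\|^2$ is convex on $\U_M$.

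Fix $\gamma$ and $M_0$, and let $\tau\to0$ with $M$ running through multiples of $M_0$. By Lemma~\ref{lem:approx}, $\Phi_\gamma+\frac L2\|\cdot\|^2$ is convex on $\U_{M_0}$. By density, it is convex on $\U$. In Settings II and III, $L$ does not depend on $\gamma$, and we let $\gamma\to0$.
\end{proof}

We have no information on the time regularity of optimal controls. Law invariance nevertheless gives a uniform discretization error.

\begin{lemma}\label{lem:mesh}
For $c\in\U_M$, we have $\min_{\U_M}F_c\le\min_\U F_c+Ch^\beta$.
\end{lemma}
\begin{proof}
For $u\in\U$ and $a\in[0,h]$, let $u^a$ be obtained by shifting $u$ cyclically by $a$ inside each cell. The chain $(\hat X_j)$ has Gaussian transitions. Their means and covariances, as well as the frozen running costs, are integrals over a cell of functions of $u(t)$. They are unchanged by the shift, so $\hat J_M(u^a)$ and $\hat J_M(u)$ have the same law.

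Moreover $\|u^a-c\|=\|u-c\|$, because $c$ is constant on cells. Law invariance and Lemma~\ref{lem:sde}(a) give $F_c(u^a)\le F_c(u)+Ch^\beta$. The average $h^{-1}\int_0^hu^a\,da$ lies in $\U_M$. Since $F_c$ is convex and continuous, Jensen's inequality completes the proof.
\end{proof}

\subsection{Convergence of the algorithm}

\begin{proposition}\label{prop:run}
Take $\gamma=\tau$ in Settings II and III. In every setting, the output $\bar u$ of a run with center $c$ satisfies $\E F_c(\bar u)\le\min_\U F_c+C\tau$. The run uses at most $C(1+L)^2\tau^{-2-14/k}$ paths.
\end{proposition}
\begin{proof}
The path count follows from Theorem~\ref{thm:estimator} and $\gamma\ge\tau$. For the error we follow \cite{NJLS}.

Give $x=(u,q,\zeta)$ the Hilbert norm $\|x\|_\circ^2=\|u\|^2+\|q\|_*^2+\|\zeta\|_*^2$. Then \eqref{eq:update} is a projected step from $x^n$ to $x^{n+1}$ along $-\eta g^n$. The vector $g^n$ represents the linear form
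\[
(u,q,\zeta)\mapsto\langle g^u+2L(u^n-c),u\rangle+g^q\cdot q-g^\zeta\cdot\zeta .
\]
Put $S=\tau^{-6/k}$, so that $R^2\log K\le CS$. By Lemma~\ref{lem:haar}, every feasible point satisfies $\|x\|_\circ^2\le CS$. We also have $\sum_i|g_i^q|\le\kappa$. Since $q$ and $\alpha$ are monotone, $\sum_i|g_i^\zeta|\le7R+|Z|$. Lemma~\ref{lem:haar} and Theorem~\ref{thm:estimator} then give
\[
\E\big[\|g^n\|_\circ^2\,\big|\,x^n\big]\le C(1+L)^2S .
\]

Let $\Lag_c=\Lag+L\|u-c\|^2$, and let $(u^*,q^*)$ minimize $\max_\zeta\Lag_c$. Write $\bar g^n=\E[g^n\,|\,x^n]$. By Lemma~\ref{lem:model} and the linearity of $\Lag$ in $\zeta$, every $x=(u^*,q^*,\zeta)$ with $\zeta\in\mathcal S$ satisfies
\[
\Lag_c(u^n,q^n,\zeta)-\Lag_c(u^*,q^*,\zeta^n)\le\langle\bar g^n,x^n-x\rangle_\circ .
\]
Because projections are non-expansive,
\[
\sum_{n=1}^N\langle g^n,x^n-x\rangle_\circ\le\frac{\|x^1-x\|_\circ^2}{2\eta}+\frac\eta2\sum_{n=1}^N\|g^n\|_\circ^2 .
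\]
The sum $\sum_n\langle\bar g^n-g^n,x^n\rangle_\circ$ has mean zero. By the orthogonality of martingale increments,
\[
\E\sup_x\Big|\Big\langle\sum_n(\bar g^n-g^n),x\Big\rangle_\circ\Big|\le C(1+L)S\sqrt N .
\]
Let $\bar q$ be the average of the $q^n$. These bounds and the convexity of $\Lag_c$ in $(u,q)$ yield
\[
\E\max_\zeta\Lag_c(\bar u,\bar q,\zeta)\le\max_\zeta\Lag_c(u^*,q^*,\zeta)+\frac{C(1+L)S}{\sqrt N}.
\]
The last term is at most $C\tau$. In every setting $|F-\Phi_\gamma|\le\tau$, so Lemma~\ref{lem:approx} gives $\E F_c(\bar u)\le\min_{\U_M}F_c+C\tau$. We conclude with Lemma~\ref{lem:mesh} and $h^\beta\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement is Proposition~\ref{prop:run} with $L=0$.

If $L>0$, strong convexity gives $\min_\U F_c\le F(c)-\frac L2\|c-\hat c\|^2$. Since $F\le F_c$, Proposition~\ref{prop:run} applied conditionally on $c_s$ gives
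\[
\E F(c_{s+1})\le\E F(c_s)-\frac1{8L}\,\E\,r(c_s)^2+C\tau .
\]
Sum over $s<\lceil1/\tau\rceil$ and use the boundedness of $F$. The output then satisfies $\E\,r(c)^2\le CL\tau$, and at most $C(1+L)^2\tau^{-3-14/k}$ paths are used. Substituting $(L,\tau)=(L_0,\varepsilon^2)$ and $(L,\tau)=(L_0/\gamma,\varepsilon^2\gamma)$ proves the other two statements.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A \emph{sampled-cost method} draws $N$ noise vectors $w^{(1)},\dots,w^{(N)}$ independently of the problem. It learns about the problem only through the functions $u\mapsto J_M(u,w^{(i)})$. This class contains sample average approximation and the Monte Carlo implementation of \cite{VAB} with pathwise gradients, for any step sizes and any fixed preconditioner.

When the diffusion is uncontrolled, we have $B=0$ and $A=\nabla J_M$. Our algorithm is then a sampled-cost method, and it needs $O(\varepsilon^{-2-\delta})$ paths in Setting III for every $\beta$. With a controlled diffusion, every sampled-cost method needs at least a constant times $\varepsilon^{-1/\beta}$ paths in the worst case, which is polynomially more when $\beta<1/2$.

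\begin{proposition}\label{prop:lower1}
Suppose that a standard Gaussian variable has risk $c_\rho>0$, as it does for $\textrm{CV@R}_\alpha$ with $\alpha<1$. Consider the problems
\[
dX=(a(t)-v(t))\,dW,\qquad X(0)=0,\qquad J=X(1),\qquad V=[-1,1],
\]
where $|a|\le1$ and $|a(t)-a(s)|\le|t-s|^\beta$. They belong to Setting III with common constants. For every $M$ and every sampled-cost method with $N\ge1$ samples, there is such an $a$ for which the output $v$ satisfies $\E\,\Phi(v)-\min\Phi\ge c_0c_\rho N^{-\beta}$. Here $c_0>0$ is an absolute constant.
\end{proposition}
\begin{proof}
In these problems $\Phi(v)=c_\rho\|a-v\|$ and $\min\Phi=0$. Let $\chi(s)=\min(s,1-s)^+$, take $y$ uniform on $[-1,1]^{2N}$, and set
\[
a_y(t)=(2N)^{-\beta}\sum_{i=1}^{2N}y_i\,\chi(2Nt-i+1).
\]
This function is admissible, and $\|a_y-a_{y'}\|=(2N)^{-\beta}|y-y'|/\sqrt{24N}$.

Condition on the noise vectors and on the internal randomness of the method. Each sampled cost depends on $y$ through one linear form. The output is therefore a function of the orthogonal projection of $y$ on a fixed subspace of dimension $N$.

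The vector $y$ has differential entropy $2N\log2$. Its projection has covariance $\frac13\mathrm{Id}$, and hence entropy at most $\frac N2\log(2\pi e/3)\le2N\log2$. The other $N$ coordinates thus have non-negative conditional entropy. Since Gaussians maximize entropy for a given second moment, every estimator $\hat y$ based on the projection satisfies $\E|\hat y-y|^2\ge N/(2\pi e)$.

Choose $\hat y$ so that $a_{\hat y}$ is the projection of $v$ on the convex set $\{a_{y'}:y'\in[-1,1]^{2N}\}$. Then $|\hat y-y|\le\sqrt{8N}$, so $\E|\hat y-y|\ge\sqrt N/(2\pi e\sqrt8)$. The inequality $\|v-a_y\|\ge\|a_{\hat y}-a_y\|$ gives the bound on average over $y$, and hence for some $y$.
\end{proof}

Next, consider the coherent risk measures $\rho(Z)=\E[\zeta Z]$, where the density $\zeta$ takes values in $\{0,2\}$. They are not law-invariant. With an uncontrolled diffusion, $\zeta\nabla J_M$ is a stochastic gradient of bounded variance. With a controlled diffusion, no sample bound holds uniformly over this class.

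\begin{proposition}\label{prop:lower2}
Let $dX=v\,dW$, $X(0)=0$, $J=X(1)$ and $V=[-1,1]$. Consider any randomized method that accesses $\rho$ only by evaluating $\zeta$ on at most $N$ adaptively chosen noise paths. There is a density $\zeta$ with values in $\{0,2\}$ for which the output is $\frac13$-optimal with probability less than $\frac12$.
\end{proposition}
\begin{proof}
Let $a$ take independent uniform values $\pm1$ on $D$ equal cells, and put $\zeta=2\cdot\mathbf 1_{\{\int a\,dW>0\}}$. Then $\Phi(v)=\sqrt{2/\pi}\,\langle a,v\rangle$, so a $\frac13$-optimal control satisfies $\langle a,v\rangle\le-\frac12$. For a fixed $v$, this has probability at most $e^{-D/8}$ by Hoeffding's inequality.

Once its internal randomness is fixed, the method has at most $2^N$ possible outputs. Its success probability, averaged over $a$, is therefore at most $2^Ne^{-D/8}$. It remains to take $D$ large.
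\end{proof}

\section{Conclusion and future directions}

For smooth coefficients and law-invariant coherent risk measures, descent-ascent extends to controlled diffusions without conditional expectations. When the diffusion is affine in the input, the number of simulated paths matches the standard bounded-variance rates up to an arbitrarily small power of the accuracy. No non-degeneracy of the noise is required.

Several questions remain. We do not claim that the exponents in Theorem~\ref{thm:main} are optimal. The constants deteriorate as $\delta\to0$, and the method has not been tested numerically. Each path still costs $O(M)$ operations, which a multilevel version might reduce. Finally, for diffusions that are non-linear in the input, our guarantee concerns $\Phi_\gamma$, and a corresponding result for $\Phi$ is open.

\appendix
\section{Technical proofs}\label{app}

We use one standard estimate throughout. Let $(w_j)$ be standard Gaussian vectors of dimension $d$ or $2d$, each independent of the past. Suppose that, for $j\ge i$,
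\[
Y_{j+1}=Y_j+h(a_jY_j+m_j)+\sqrt h\sum_l(c_j^lY_j+s_j^l)\,w_j^l ,
\]
where all coefficients are determined by the past and $a_j,c_j^l$ are uniformly bounded. For $r\ge2$, the Burkholder-Davis-Gundy and Gronwall inequalities give
\begin{equation}\label{eq:basic}
\Big\|\max_j|Y_j|\Big\|_{L^r}\le C\,\Big\|\,|Y_i|+h\sum_j|m_j|+\Big(h\sum_{j,l}|s_j^l|^2\Big)^{1/2}\Big\|_{L^r}.
\end{equation}
The same bound holds in continuous time. We call $m_j$ and $s_j^l$ the drift and diffusion sources.

\subsection{Proof of Lemma~\ref{lem:moments}}

Since $\partial_xb$ and $\partial_x\sigma$ are bounded, \eqref{eq:basic} bounds all moments of $\max_j|X_j|$, and hence those of $J_M$.

The derivative $\Pi_{ij}=\partial X_j/\partial X_i$ solves such a recursion without sources. The second derivative solves one whose sources are bounded by polynomials in $|X_j|$ and $|\Pi_{ij}|$. Both therefore have bounded moments. By the chain rule and H\"older's inequality, so do $p_i$, $P_i$ and $\|A\|$.

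Applying \eqref{eq:basic} to $\Pi_{ij}-\mathrm{Id}$ on the steps from $i$ to $j$ gives $\|\Pi_{ij}-\mathrm{Id}\|_{L^r}\le C(t_j-t_i)^{1/2}$. Moreover,
\[
p_i=\Pi_{ij}^\top p_j+h\sum_{i\le s<j}\Pi_{is}^\top\,\partial_xf(t_s,X_s,u_s).
\]
Hence $\|p_i-p_j\|_{L^r}\le C|t_i-t_j|^{1/2}$ for every $r$. Kolmogorov's continuity criterion, applied to the linear interpolation of $(p_j)$, bounds all moments of $\max_j|p_j|$. This bounds those of $\Xi$.

Finally, fix $\theta$. The pair $(w_\theta,\partial_\theta w_\theta)$ is a standard Gaussian vector, and each higher derivative of $w_\theta$ is one of its two components up to sign. Differentiating \eqref{eq:euler} $i$ times in $\theta$ gives a recursion of the above type for $\partial_\theta^iX_j$, driven by this pair. Its linear coefficients are $\partial_xb$ and $\partial_x\sigma^l$. Its sources are bounded by polynomials in $|X_j|$ and in the derivatives of lower order.

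By induction, all moments of $\max_j|\partial^i_\theta X_j|$ are bounded uniformly in $\theta$ and $M$. The same then holds for $\varphi^{(i)}(\theta)$. We conclude with
\[
\sup_\theta|\varphi^{(i)}(\theta)|\le|\varphi^{(i)}(0)|+\int_0^{2\pi}|\varphi^{(i+1)}(\theta)|\,d\theta .
\]

\subsection{Proof of Lemma~\ref{lem:sde}}

Below, $\Gamma$ denotes polynomials in the suprema of the trajectories involved. All their moments are uniformly bounded.

(a) Extend $\hat X$ to continuous time by stopping its defining integrals at $t$. On each cell, $\|\hat X(t)-\hat X_j\|_{L^r}\le C\sqrt h$. Both equations use the same value $u(t)$. The difference $X-\hat X$ therefore solves a linear equation with bounded coefficients, whose sources are at most $C|\hat X(t)-\hat X_j|+\Gamma h^\beta$. By \eqref{eq:basic}, its supremum is $O(h^\beta)$ in every $L^r$.

Similarly, the difference between the trajectories of $u$ and $u'$ has sources at most $\Gamma|u(t)-u'(t)|$. Its supremum is $O(\|u-u'\|)$ in every $L^r$, in continuous and in discrete time. Both bounds pass to the costs by H\"older's inequality.

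(b) Write $\Delta u=u'-u$, $\Delta\lambda=\lambda'-\lambda$ and $\Delta X=X'-X$. Let $Y_0=0$ and
\[
Y_{j+1}=T_j'(X_j)Y_j+z_j,\qquad z_j=h\,\partial_ub\,\Delta u_j+\sqrt h\sum_l\big(\partial_u\sigma^l\Delta u_j+e_j^l\big)w_j^l .
\]
The difference $\Delta X-Y$ solves a recursion with linear part $T_j'(X_j)$. By Taylor's formula, its drift source is at most $\Gamma(|\Delta X_j|^2+|\Delta u_j|^2)$. Its diffusion source is
\[
\sigma^l(t_j,X_j',v_j',\lambda')-\sigma^l(t_j,X_j,v_j',\lambda)-\partial_x\sigma^l\,\Delta X_j-\partial_\lambda\sigma^l\,\Delta\lambda ,
\]
which is at most $\Gamma\,(|\Delta X_j|+|\Delta\lambda|)(|\Delta X_j|+|\Delta u_j|)$. Since $|\Delta\lambda|\le\|\Delta u\|$, part (a) and \eqref{eq:basic} give
\[
\big\|\max_j|\Delta X_j-Y_j|\big\|_{L^2}\le C\|\Delta u\|^2 .
\]
Expanding $f$ and $g$, we obtain
\[
J_M(u')-J_M(u)=h\sum_j\big(\partial_uf\cdot\Delta u_j+\partial_xf\cdot Y_j\big)+\nabla g(X_M)\cdot Y_M+\mathcal R,
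\]
with $\E|\mathcal R|\le C\|\Delta u\|^2$. By \eqref{eq:adjoint}, the terms containing $Y$ sum to $\sum_jp_{j+1}\cdot z_j$. This is the stated expansion.

\begin{thebibliography}{99}

\bibitem{SDR} A. Shapiro, D. Dentcheva, A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}, SIAM, 2009.

\bibitem{BB} R. Bonalli, B. Bonnet, First-order Pontryagin maximum principle for risk-averse stochastic optimal control problems, \emph{SIAM J. Control Optim.} 61 (2023).

\bibitem{MY} C. W. Miller, I. Yang, Optimal control of conditional value-at-risk in continuous time, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{LBP} T. Lew, R. Bonalli, M. Pavone, Risk-averse trajectory optimization via sample average approximation, \emph{IEEE Robot. Autom. Lett.} 9 (2024).

\bibitem{SS} A. Scagliotti, T. M. Surowiec, Risk-averse ensemble control for control-affine systems, arXiv:2605.02791, 2026.

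\bibitem{BGSV} N. Baumgarten, P. A. Guth, D. Schneiderhan, T. Vanzan, Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization, arXiv:2606.09291, 2026.

\bibitem{VAB} G. Velho, J. Auriol, R. Bonalli, A gradient descent-ascent method for continuous-time risk-averse optimal control, arXiv:2306.12878, 2023.

\bibitem{ABCS} R. Archibald, F. Bao, Y. Cao, H. Sun, Numerical analysis for convergence of a sample-wise backpropagation method for training stochastic neural networks, \emph{SIAM J. Numer. Anal.} 62 (2024).

\bibitem{GM} E. Gobet, R. Munos, Sensitivity analysis using It\^o-Malliavin calculus and martingales, and application to stochastic optimal control, \emph{SIAM J. Control Optim.} 43 (2005).

\bibitem{LH} G. Liu, L. J. Hong, Kernel estimation of the Greeks for options with discontinuous payoffs, \emph{Oper. Res.} 59 (2011).

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, \emph{SIAM J. Optim.} 19 (2009).

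\bibitem{RLLY} H. Rafique, M. Liu, Q. Lin, T. Yang, Weakly-convex-concave min-max optimization: provable algorithms and applications in machine learning, \emph{Optim. Methods Softw.} 37 (2022).

\bibitem{AW} J.-M. Aza\"is, M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{Kane} D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, \emph{Comput. Complexity} 20 (2011).

\bibitem{YC} Y. Yomdin, G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{vAH} W. van Ackooij, R. Henrion, Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions, \emph{SIAM J. Optim.} 24 (2014).

\bibitem{Kus} S. Kusuoka, On law invariant coherent risk measures, \emph{Adv. Math. Econ.} 3 (2001).

\bibitem{RU} R. T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, \emph{J. Risk} 2 (2000).

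\bibitem{LCDS} D. Levy, Y. Carmon, J. C. Duchi, A. Sidford, Large-scale methods for distributionally robust optimization, \emph{NeurIPS}, 2020.

\bibitem{XWG} X. Xiao, G. Wang, J. Gehrke, Differential privacy via wavelet transforms, \emph{IEEE Trans. Knowl. Data Eng.} 23 (2011).

\bibitem{DD} D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, \emph{SIAM J. Optim.} 29 (2019).

\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990).

\end{thebibliography}
\end{document}
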